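# Under Gap-ETH, the Coherence Bound Is the Computational Limit for the Sparsest Points of Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the polyhedral set $\{x\ge0: Ax=b\}$ contains a $k$-sparse point, and let $\mu$ be the mutual coherence of $A$. Weighted $\ell_1$-minimization finds this point when $k\mu\le1/2$. Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), we prove that the constant $1/2$ is optimal for all polynomial-time algorithms. For every fixed $\varepsilon>0$, none of them finds even a constant-factor approximation to a sparsest point under the condition $k\mu\le1/2+\varepsilon$. Under the same hypothesis, we prove that the problem remains intractable when the sparsest point is unique and the restricted isometry constant $\delta_{2k}$ is at most $0.745$. In comparison, $\ell_1$-minimization succeeds when $\delta_{2k}<1/\sqrt2\approx0.707$. More generally, at every order $tk$ with fixed $t\ge4/3$, the restricted condition number that polynomial-time algorithms can tolerate exceeds the one tolerated by $\ell_1$-minimization by at most 1. The proofs encode Boolean assignments as extremizers of the uncertainty principle over a finite field.

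**Key words.** Polyhedral set, sparsest point, weighted $\ell_1$-algorithm, mutual coherence, restricted isometry, computational complexity, uncertainty principle

**AMS subject classifications:** 90C60, 90C26, 68Q17, 94A12, 11B30

## 1 Introduction

Given $A\in\mathbb{R}^{m\times n}$ with nonzero columns $a_1,\dots,a_n$ and $b\in\mathbb{R}^m$, consider the polyhedral set
$$P=\{x\in\mathbb{R}^n:\ Ax=b,\ x\ge0\}\tag{1}$$
and the problem
$$\min\{\|x\|_0:\ x\in P\}.\tag{2}$$
Weighted $\ell_1$-algorithms [8, 28] attack (2) through linear programs $\min\{w^Tx:x\in P\}$. Zhao and Luo [28] call a weight $w$ *optimal* if every solution of this program is a sparsest point of $P$. They show that optimal weights always exist, and propose to approximate one by convex optimization in the dual space. One of their aims is a guarantee under conditions that allow several sparsest points.

The available guarantees are stated in terms of quantities such as
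$$\mu(A)=\max_{i\ne j}\frac{|a_i^Ta_j|}{\|a_i\|\,\|a_j\|},\qquad \sigma^*=\min_J\big\|A_{\overline J}^TA_J(A_J^TA_J)^{-1}\big\|_\infty,$$
where $J$ ranges over the supports of the sparsest points. Another is the restricted condition number $\kappa_r(A)$, the ratio of the largest to the smallest value of $\|Ah\|^2$ over $r$-sparse unit vectors $h$. After the best scaling of $A$, the restricted isometry constant is $\delta_r=(\kappa_r-1)/(\kappa_r+1)$.

If $P$ contains a $k$-sparse point, one linear program solves (2) in each of the following cases.

(i) $k\mu(A)\le1/2$ [13, 16, 26].

(ii) $\sigma^*<1$. This is the strict regularity condition of [28].

(iii) For some $t\ge4/3$ [6],
$$\kappa_{\lceil tk\rceil}(A)<\kappa(t):=\frac{1+\sqrt{1-1/t}}{1-\sqrt{1-1/t}}.\tag{3}$$

The bound (3) is sharp for $\ell_1$-minimization [6, 11], but this says nothing about other methods. How far can these conditions be relaxed by better weights, or by any efficient algorithm?

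In this paper we answer the question for (i) and (ii), and nearly answer it for (iii). Both results assume the randomized Gap-ETH, a worst-case hypothesis on 3-SAT.

- For fixed $\varepsilon>0$ and $C\ge1$, no randomized polynomial-time algorithm finds a $Ck$-sparse solution on all instances with $k\mu(A)\le1/2+\varepsilon$ and $\sigma^*\le1+\varepsilon$ (Theorem 5.1). These instances may have several sparsest points.
- For fixed $t\ge4/3$ and $\varepsilon>0$, no such algorithm solves (2) on all instances with a unique sparsest point and $\kappa_{\lceil tk\rceil}(A)\le\kappa(t)+1+\varepsilon$. Even finding a $\lceil tk\rceil$-sparse $x$ with $\|Ax-b\|^2\le\|b\|^2/3$ is intractable (Theorem 5.2).

The classical hardness results [1, 15, 22] do not control the coherence or the restricted condition number. Çivril [10] obtained hardness for dictionaries whose coherence is small, but still of larger order than $1/k$. Axiotis and Sviridenko [2] find $O(\kappa k)$-sparse approximate solutions at restricted condition number $\kappa$, and Lin, Mirrokni and Woodruff [19] exclude $O(\kappa^{1-\gamma}k)$ under a form of the Small-Set Expansion Hypothesis. Under a different hypothesis, Theorem 5.2 excludes $\kappa k/4$, and the constant $1/4$ is asymptotically optimal by (3). Average-case evidence of hardness comes from negatively spiked sparse PCA and the low-degree conjecture [5, 18]. Our matrices imitate such a spike, but they arise from a worst-case reduction.

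The construction starts from the fact that indicators of subgroups are extremal for the uncertainty principle [14]. We show that, over a large finite field, scale-invariant near-extremizers come only from subspaces. We then encode assignments as subspaces, in such a way that one random point of a subspace reveals the quality of the assignment. Permutations serve to pack many bits into each coordinate, as in [20], and sparse parity constraints serve to isolate a solution, as in [7, 27].

Section 2 collects the hypothesis and the quoted results. Section 3 relates sparse vectors to subspaces, and Section 4 gives the encoding. The main theorems are proved in Section 5.

## 2 Preliminary

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e$ for the vector of ones, $1_S$ for the indicator of $S$, and $H_2$ for the binary entropy function. A vector is $r$-sparse if it has at most $r$ nonzero components. Inputs to algorithms are rational.

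Let $q$ be a power of an odd prime $p$, and put
$$G=\mathbb{F}_q^{2d},\qquad \nu=q^d.$$
A *cone* is a subset of $G$ that is invariant under nonzero scalars. A *flat* is an $\mathbb{F}_q$-subspace of dimension $d$. The *density* of $X\subseteq G$ in a flat $V$ is $|X\cap V|/\nu$.

Fix a nondegenerate symmetric bilinear form $[\cdot,\cdot]$ on $G$ and a nontrivial additive character $\chi$ of $\mathbb{F}_q$. For a function $f$ on $G$, define
$$(Ff)(g)=\frac1\nu\sum_{h\in G}\chi([g,h])f(h),\qquad(\Pi f)(g)=\frac1{q-1}\sum_{\lambda\ne0}f(\lambda g).$$
Then $F$ is unitary, $\Pi$ is an orthogonal projection that commutes with $F$, and $(F\Pi)^2=\Pi$. The matrix $F\Pi$ is real and symmetric, with entries
$$(F\Pi)_{gh}=\begin{cases}1/\nu&\text{if }[g,h]=0,\\-1/((q-1)\nu)&\text{otherwise.}\end{cases}\tag{4}$$
Every flat $V$ satisfies $F\Pi1_V=1_{V^\perp}$.

### 2.2 The hypothesis and quoted results

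**Assumption 2.1** (randomized Gap-ETH [12, 21]). There are constants $c_0,\varepsilon_0,D_0>0$ with the following property. Consider 3-CNF formulas on $N$ variables in which each variable occurs in at least one and at most $D_0$ clauses. Call a formula *far* if every assignment violates at least a fraction $\varepsilon_0$ of its clauses. Then no randomized algorithm with running time $O(2^{c_0N})$ and error probability at most $1/3$ distinguishes satisfiable formulas from far ones.

The bound on occurrences loses no generality, by the degree reduction of [23]. We use the Schwartz–Zippel lemma and the next three results. The first combines the Balog–Szemerédi–Gowers theorem with Ruzsa's theorem.

**Lemma 2.2** [24, 25]. *For every prime $p$ and $K\ge1$ there is $K'$ with the following property. Let $S$ be a finite nonempty subset of an $\mathbb{F}_p$-vector space, and suppose that $s_1-s_2=s_3-s_4$ has at least $|S|^3/K$ solutions in $S$. Then some coset of a subgroup of size at most $K'|S|$ contains at least $|S|/K'$ elements of $S$.*

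**Lemma 2.3** (Rado–Horn theorem [17]). *Let $K$ be a positive integer. If every subspace $U$ contains at most $K\dim U$ members of a finite family of vectors, then the family splits into $K$ linearly independent subfamilies.*

**Lemma 2.4** [9]. *For every $\gamma>0$ there are $\Delta$ and $\rho\in(0,1)$ with the following property. For all large $M$, one can construct in polynomial time a bipartite multigraph with $M$ left vertices of degree $\Delta$ and at most $\gamma M$ right vertices, in which every set of $j\le\rho M$ left vertices has at least $3\Delta j/4$ neighbors.*

## 3 Sparse vectors and flats

Let $F_{R,S}$ be the submatrix of $F$ with rows in $R$ and columns in $S$. The first step of the next proof is a familiar use of additive energy (compare [3]). Its last steps are a linear version of an idea of Bergman and Lenstra [4]. What matters for us is that $\eta_1$ depends on neither $q$ nor $d$.

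**Lemma 3.1.** *Given $p$, $C\ge1$ and $\varepsilon>0$, there is $\eta_1>0$ such that the following holds for every sufficiently large power $q$ of $p$ and every $d$. If $S$ is a cone, $|S|,|R|\le C\nu$ and $\|F_{R,S}\|\ge\varepsilon$, then $S$ has density at least $\eta_1$ in some flat.*

*Proof.* Implied constants depend only on $p$, $C$ and $\varepsilon$.

(i) *An additive subgroup.* Put $\psi(g)=\nu^{-2}\sum_{h\in R}\chi([h,g])$. Then $|\psi|\le C/\nu$, and Parseval's identity gives $\sum_g|\psi(g)|^2\le C/\nu$. Hence $\sum_g|\psi(g)|^4\le C^3/\nu^3$.

Let $r(g)$ count the representations of $g$ as a difference of two elements of $S$. Bounding the spectral norm of $F_{R,S}^*F_{R,S}$ by its Frobenius norm gives
$$\varepsilon^4\le\sum_gr(g)|\psi(g)|^2\le\Big(\sum_gr(g)^2\Big)^{1/2}(C/\nu)^{3/2}.$$
Thus $|S|^3\ge\sum_gr(g)^2=\Omega(\nu^3)$. By Lemma 2.2, there are an additive subgroup $H$ with $|H|=\Theta(\nu)$ and a set $S'\subseteq S$ of size $\Omega(\nu)$ that lies in one coset of $H$.

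(ii) *The subgroup is nearly invariant.* For $\lambda\in\mathbb{F}_q$, define the $\mathbb{F}_p$-linear map $T_\lambda:H\to G/H$ by $T_\lambda h=\lambda h+H$, and let $\varrho(\lambda)$ be its rank. For $\lambda\ne0$ we have $p^{\varrho(\lambda)}=|H|/|H\cap\lambda H|$. It follows that
$$\varrho(\lambda^{-1})=\varrho(\lambda),\qquad \varrho(\lambda-\lambda')\le\varrho(\lambda)+\varrho(\lambda'),\qquad\varrho(\lambda\lambda')\le\varrho(\lambda)+\varrho(\lambda').$$

All the nonzero dilates $\lambda S'$ lie in $S$. By the Cauchy–Schwarz inequality, the average of $|S'\cap\lambda S'|$ over $\lambda\neq0$ is at least $|S'|^2/|S|=\Omega(\nu)$. Each of these intersections lies in a coset of $H\cap\lambda H$. Therefore $\varrho=O(1)$ on a set $\Lambda$ of size $\Omega(q)$.

For large $q$ we have $|\Lambda|^2>q$. Given $\xi\in\mathbb{F}_q$, the map $(\lambda,\lambda')\mapsto\lambda-\xi\lambda'$ is then not injective on $\Lambda^2$. So $\xi$ is a quotient of two differences of elements of $\Lambda$. Hence $\varrho(\xi)\le c$ for all $\xi$, where $c=O(1)$.

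(iii) *An invariant subspace.* The maps $T_\lambda$ form an $\mathbb{F}_p$-vector space. For as long as possible, choose maps $T^{(1)},T^{(2)},\dots$ in this space and vectors
$$h_l\in\bigcap_{i<l}\ker T^{(i)}\quad\text{with}\quad T^{(l)}h_l\notin\sum_{i<l}\operatorname{im}T^{(i)}.$$
Let $\phi_l$ be a linear functional that vanishes on the last sum and satisfies $\phi_l(T^{(l)}h_l)=1$.

Suppose that $L$ steps have been made, and consider the $L\times L$ matrix with entries $\sum_lc_l\phi_i(T^{(l)}h_j)$. The coefficient $c_l$ affects only entries with $i,j\le l$, and it enters the entry $(l,l)$ with coefficient 1. We can therefore choose $c_L,\dots,c_1$ in turn so that every trailing principal minor is nonzero. Then $\sum_lc_lT^{(l)}$ has rank at least $L$, so $L\le c$.

When the process stops, every $T_\lambda$ maps $H_0=\bigcap_l\ker T^{(l)}$ into $\sum_l\operatorname{im}T^{(l)}$. The first space has codimension at most $c^2$ in $H$, and the second has dimension at most $c^2$. Hence the $\mathbb{F}_q$-span $V$ of $H_0$ has size $\Theta(\nu)$. This size is a power of $q$, so $V$ is a flat when $q$ is large.

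(iv) The set $S'$ is covered by $O(1)$ cosets of $V$, so some coset contains $\Omega(\nu)$ points of $S$. If this coset were not $V$ itself, its $q-1$ disjoint dilates would give $|S|=\Omega(q\nu)$. This is impossible for large $q$. $\square$

Next we make the points outside a given cone $X$ expensive for sparse vectors. Given a positive integer $\ell$, put $\omega(g)=1$ for $g\in X$ and $\omega(g)=\ell^2$ otherwise. Let
$$\widehat G=\{(g,i):\ g\in G,\ 1\le i\le\omega(g)\},\qquad(Ef)(g,i)=f(g)/\sqrt{\omega(g)}.$$
Then $E:\mathbb{R}^G\to\mathbb{R}^{\widehat G}$ is a rational matrix with $E^TE=I$.

**Lemma 3.2.** *Given $p$, $C\ge1$ and $\varepsilon\in(0,1)$, there are $\eta>0$ and $\ell$ such that the following holds for every sufficiently large power $q$ of $p$ and every $d$. Let $x\in\mathbb{R}^{\widehat G}$ and $y\in\mathbb{R}^G$ be $C\nu$-sparse.*

(a) *If $X$ has density at most $\eta$ in every flat, then $|y^TF\Pi E^Tx|\le\varepsilon\|x\|\|y\|$.*

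(b) *If $X$ has density at most $\eta$ in every flat other than a flat $V$, then*
$$\Big|y^TF\Pi E^Tx-\frac1\nu(x^TE1_V)(y^T1_{V^\perp})\Big|\le\varepsilon\|x\|\|y\|.$$

*Proof.* Put $\zeta=\varepsilon/3$, and let $\eta_1$ be given by Lemma 3.1 for $(p,C/\zeta^2,\zeta)$. Take $\eta=\eta_1/3$, and choose $\ell$ with $C/(\zeta\ell)^2\le\eta$.

Let $f=\Pi E^Tx$. For an orbit $O\subseteq G$ of the nonzero scalars, let $\widehat O$ be its preimage in $\widehat G$. If $x$ is nonzero on a fraction $a$ of $\widehat O$, the Cauchy–Schwarz inequality gives $\|f_O\|^2\le a\|x_{\widehat O}\|^2$. Let $S$ be the union of the orbits with $a\ge\zeta^2$. Then
$$\|f_{G\setminus S}\|\le\zeta\|x\|,\qquad\sum_{g\in S}\omega(g)\le C\nu/\zeta^2.$$
In particular, $|S|\le C\nu/\zeta^2$ and $|S\setminus X|\le\eta\nu$. Let $R$ be the support of $y$.

In case (a), $S$ has density at most $2\eta<\eta_1$ in every flat. Thus $\|F_{R,S}\|<\zeta$, and $|y^TFf|\le2\zeta\|x\|\|y\|$.

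In case (b), apply the same argument to the cone $S\setminus V$. It shows that the part of $f$ outside $V$ contributes at most $2\zeta\|x\|\|y\|$. Write the part of $f$ on $V$ as $\nu^{-1}(x^TE1_V)1_V+f_0$, where $f_0$ has sum zero. The first term yields the product in the statement.

The function $Ff_0$ vanishes on $V^\perp$, and it is invariant under nonzero scalars and under translations by $V^\perp$. Each of its nonzero values is therefore taken at least $(q-1)\nu$ times. Hence its norm on $R$ is at most $\sqrt{C/(q-1)}\,\|x\|$, which is at most $\zeta\|x\|$ for large $q$. $\square$

## 4 Encoding assignments as flats

From now on, formulas are as in Assumption 2.1 and $N$ is large. The symbol $o(1)$ refers to $N\to\infty$ with all other parameters fixed.

**Theorem 4.1.** *For every $\gamma\in(0,1/2)$ there is a prime $p$ with the following property. For every $\eta>0$ and every sufficiently large power $q$ of $p$, there are two randomized procedures, I and II. Given a formula on $N$ variables, each runs in time $2^{\gamma N}\mathrm{poly}(N)$ and produces a space $G$ with its bilinear form and a cone $X\subseteq G$, where $d=\Omega(N)$ and $|G|\le2^{\gamma N}$. Moreover:*

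(a) *If the formula is far, then $X$ has density at most $\eta$ in every flat.*

(b) *If the formula is satisfiable, then the following holds with probability at least $2^{-7\gamma N}$. There is a flat $V$ in which $X$ has density $1-o(1)$. For Procedure I, $V=V^\perp$. For Procedure II, $X$ has density at most $\eta$ in every other flat.*

### 4.1 Three technical results

The first two lemmas show that a bounded number of power sums forces permutations of any length.

**Lemma 4.2.** *Let $K,j$ be positive integers and $p>3K$. Let $f_1,\dots,f_j,g_1,\dots,g_j$ be linear forms over $\mathbb{F}_q$ such that no $f_i$ equals any $g_{i'}$. If $\sum_if_i^a=\sum_ig_i^a$ as polynomials for $1\le a\le3K$, then the span $U$ of these forms has dimension less than $2j/K$.*

*Proof.* Since $(3K)!$ is invertible in $\mathbb{F}_q$, polarization gives
$$\sum_i\phi(f_i)=\sum_i\phi(g_i)\tag{5}$$
for every polynomial $\phi$ on $U$ of degree at most $3K$.

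Suppose that $2j\le K\dim U$. Choose a proper subspace $Z$ of $U$ that minimizes the number of forms outside $Z$ divided by $\operatorname{codim}Z$. This ratio is at most $K$. By minimality, every subspace $Z'\supseteq Z$ contains at most $K\dim(Z'/Z)$ of the forms outside $Z$. By Lemma 2.3, the forms outside $Z$ split into $K$ families that are independent modulo $Z$.

Fix a form $f$ outside $Z$. At most $K$ of the forms are nonzero multiples of $f$ modulo $Z$. Cover each of these that differs from $f$ by an affine hyperplane avoiding $f$. Then delete all these multiples from the $K$ families.

Each remaining family is covered by at most two hyperplanes that contain $Z$ and avoid $f$. If the family does not span $f$ modulo $Z$, one hyperplane suffices. Otherwise, split off a member with a nonzero coefficient in the expansion of $f$. Neither of the two parts then spans $f$ modulo $Z$.

The product of the equations of all these hyperplanes has degree at most $3K$. It is nonzero at $f$ and vanishes at every form different from $f$. The form $f$ occurs on only one side of (5), with multiplicity between $1$ and $K<p$. This contradicts (5). $\square$

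A *chain of length $j$* is a tuple $(y^0,\dots,y^j)$ of vectors in $\mathbb{F}_q^T$. We impose on it the equations
$$\sum_{i=1}^T(y^l_i)^a=\sum_{i=1}^T(y^0_i)^a\qquad(1\le l\le j,\ 1\le a\le6K).\tag{6}$$

**Lemma 4.3.** *Let $1\le j\le K$ and $p>6K$. Suppose that the equations (6) hold as polynomial identities on a subspace $U$ of chains of length $j$. Then $\dim U\le T$. If equality holds, then $U=\{(u,Q_1u,\dots,Q_ju):u\in\mathbb{F}_q^T\}$ for some permutation matrices $Q_l$.*

*Proof.* Regard each $y^l$ as a multiset of $T$ linear forms on $U$. Cancel the forms common to $y^0$ and $y^l$, and let $\delta_l$ forms remain on each side. Put $\delta=\max_l\delta_l$.

Suppose that $\delta>0$. By Lemma 4.2 with $2K$ in place of $K$, the remaining forms for each $l$ span a space of dimension less than $\delta/K$. These $j$ spaces, together with $T-\delta$ further forms of $y^0$, span all the coordinate forms. Hence $\dim U<T$.

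If $\delta=0$, every $y^l$ is a permutation of $y^0$, and the claim follows. $\square$

Suppose that the $N$ Boolean variables are divided into blocks of constant size. Call a system of parity equations *scattered* if no equation has more than three occurrences of variables from one block, and no block meets more than $\sqrt N$ equations.

**Lemma 4.4.** *Let $\gamma,\delta\in(0,1/2)$ with $H_2(\delta)\le\gamma$. There are $\tau_0>0$ and an odd integer $w_0$ with the following property. Let $\emptyset\ne Z\subseteq Z'\subseteq\{0,1\}^N$ with $|Z'|\le2^{\gamma N}|Z|$. Draw $L=\lceil\log_2|Z'|+\gamma N\rceil$ independent parity equations, each with $w_0$ independent uniformly chosen variables and a uniform right-hand side. Then, with probability at least $2^{-3\gamma N-2}$, the system is scattered and there is $z\in Z$ such that*

- *$z$ satisfies all the equations;*
- *every $z'\in Z'$ at Hamming distance more than $\delta N$ from $z$ violates more than $\tau_0L$ of them.*

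*Proof.* Fix $z\in Z$. It satisfies the system with probability $2^{-L}$, independently of the left-hand sides. Condition on this event. Since $L\le2N$, the system is scattered with probability $1-o(1)$.

A point $z'$ at distance $aN>\delta N$ from $z$ violates each equation independently with probability
$$\frac{1-(1-2a)^{w_0}}2\ge\frac{1-\exp(-2\delta w_0)}2.$$
It therefore violates at most $\tau_0L$ equations with probability at most
$$2^{H_2(\tau_0)L}\Big(\frac{1+\exp(-2\delta w_0)}2\Big)^{(1-\tau_0)L}\le2^{-L+\gamma N/2},$$
provided that $\tau_0$ is small and $w_0$ is large. By a union bound over $Z'$, the point $z$ has all the stated properties with unconditional probability at least $2^{-L-1}$.

The points that have these properties for one system lie in a ball of radius $\delta N$, so there are at most $2^{\gamma N}$ of them. The required probability is thus at least $|Z|\,2^{-L-1-\gamma N}\ge2^{-3\gamma N-2}$. $\square$

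### 4.2 The construction

Take $\Delta$ and $\rho$ from Lemma 2.4, put $K=\lceil\Delta/\gamma\rceil$, and fix a prime $p>6K$. Let $q\ge p^3$ and $q>6K/\eta$.

Only now do we choose the word length $\beta$. Put $T=2^\beta$ and $\delta=\rho/(T\beta)$, and take $\beta$ so large that
$$q^{2(\Delta+3)/\beta}<2^\gamma,\qquad H_2(\delta)\le\gamma.\tag{7}$$
After adding $O(1)$ dummy variables, we may assume that $N=MT\beta$. Divide the variables into $M$ blocks, each made of $T$ words of $\beta$ bits. We identify words with elements of $\{1,\dots,T\}$. Put $J=\lceil1/\gamma\rceil$ and $\tau=\varepsilon_0/(J+1)$.

Identify the blocks with the left vertices in Lemma 2.4. Split the edges at each right vertex into as few lists of length at most $K$ as possible. Each list names a sequence of blocks, which we call a *check*. There are at most $2\gamma M$ checks. Since the expansion factor exceeds $\Delta/2$,
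$$\text{every nonempty set of at most }\rho M\text{ blocks has exactly one occurrence in some check.}\tag{8}$$

**Construction 4.5.**

- *Step 1: permutations.* Draw $s\in\{0,1\}^N$ uniformly. Call an assignment $z$ *proper* if the $T$ words of $z\oplus s$ are distinct in each block. The words of block $i$ then form a permutation $\pi_i$. Define the matrix $Q_i(z)$ by $(Q_i(z)u)_a=u_{\pi_i(a)}$.

- *Step 2: isolation.* Procedure I sets $j=0$ and uses neither checks nor parity equations. Procedure II draws $j\in\{0,\dots,J-1\}$ and $L\in\{1,\dots,2N\}$ uniformly. It draws $L$ parity equations as in Lemma 4.4, and a uniform $T\times T$ permutation matrix $S_c$ for each check $c$. If the system is not scattered, it returns $X=\{0\}$.

- *Step 3: algebraic tests.* For each block $i$, introduce a chain $(u^i,y^i)$ of length 1. For each check $c=(i_1,\dots,i_h)$, introduce a chain $(y^{c,0},\dots,y^{c,h})$. Impose (6) on all chains. For each check, also impose
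$$y^{c,h}=S_cy^{c,0},\qquad (y^{c,l})^Ty^{i_l}=(y^{c,l-1})^Tu^{i_l}\quad(1\le l\le h).\tag{9}$$
Let $D$ be the number of coordinates so far, and let $d_0$ be $T$ times the number of chains. Add $D-2d_0\ge0$ unconstrained coordinates. This gives $G=\mathbb{F}_q^{2d}$ with $d=D-d_0$. Let $Y\subseteq G$ be the cone defined by (6) and (9). Procedure I uses the form $\sum_i\big((u^i)^T\tilde u^i-(y^i)^T\tilde y^i\big)$, and Procedure II uses the standard form.

- *Step 4: statistical tests.* Identify $\mathbb{F}_q$ additively with a power of $\mathbb{F}_p$. For $\iota\in\{1,2,3\}$ and $a,c\in\{1,\dots,T\}$, define a rational-valued function on $G$ by
$$\theta^{i,\iota}_{a,c}=\begin{cases}1&\text{if the }\iota\text{th }\mathbb{F}_p\text{-coordinate of }y^i_a-u^i_c\text{ is }0,\\-1/(p-1)&\text{otherwise.}\end{cases}$$
In each clause or parity equation, label the occurrences of variables by indices $\iota$, using different indices within one block. Write the indicator that the constraint is violated as a sum of products of indicators $1\{\pi_i(a)=c\}$, with one factor for each occurrence. Replacing each factor by the corresponding $\theta^{i,\iota}_{a,c}$ gives the *score* of the constraint.

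  A point of $G$ *passes* if its average clause score is at most $(j+\frac12)\tau$ and, in Procedure II, its average parity score is at most $\tau_0/2$. Let $X$ consist of $0$ and all $g\in Y$ such that at least half of the nonzero multiples of $g$ pass.

*Proof of Theorem 4.1.* We have $N/\beta\le d\le D\le(\Delta+3)N/\beta$. By (7), this gives the bounds on the size and the running time.

*The dense flats.* Call a proper assignment $z$ *consistent* if $Q_{i_h}(z)\cdots Q_{i_1}(z)=S_c$ for every check $c=(i_1,\dots,i_h)$. For such a $z$, let $V_z$ be the flat defined by
$$y^i=Q_i(z)u^i,\qquad y^{c,l}=Q_{i_l}(z)y^{c,l-1}.$$
Then $V_z\subseteq Y$.

Conversely, let $X$ have density more than $\eta>6K/q$ in a flat $V$. By the Schwartz–Zippel lemma, (6) and (9) are polynomial identities on $V$. By Lemma 4.3, the projection of $V$ to each chain has dimension at most $T$. These upper bounds and the number of unconstrained coordinates add up to $d$. Hence $V$ is the direct sum of its projections, and every bound is attained.

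Consequently, $y^i=Q_iu^i$ and $y^{c,l}=Q_{c,l}y^{c,l-1}$ on $V$, for some permutation matrices. The vectors $u^{i_l}$ and $y^{c,l-1}$ range independently over $\mathbb{F}_q^T$. So (9) forces $Q_{c,l}=Q_{i_l}$ and $Q_{i_h}\cdots Q_{i_1}=S_c$. Thus $V=V_z$ for a consistent $z$.

*The density in $V_z$.* At a uniform point of $V_z$, the function $\theta^{i,\iota}_{a,c}$ has mean $1\{\pi_i(a)=c\}$. It depends only on the $\iota$th $\mathbb{F}_p$-coordinates of the entries of $u^i$. The factors of each product in a score are therefore independent. It follows that the mean score of a constraint is the indicator that $z$ violates it.

Scores are bounded by a constant, and each is independent of all but $O(\sqrt N)$ others. By Chebyshev's inequality, an average of $\Omega(N)$ scores is within $o(1)$ of the true fraction of violations with probability $1-o(1)$, uniformly in $z$. The majority over multiples in Step 4 at most doubles the error probability.

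Let $Z_j$ be the set of assignments that violate at most a fraction $j\tau$ of the clauses. For consistent $z$ we obtain the following, where the statements about parity equations assume $L\ge\gamma N$.

(A) If $z\in Z_j$ satisfies all parity equations, then $X$ has density $1-o(1)$ in $V_z$.

(B) If $z\notin Z_{j+1}$, or if $z$ violates more than $\tau_0L$ parity equations, then $X$ has density $o(1)$ in $V_z$.

For a far formula, $Z_{j+1}$ is empty. This proves (a).

*Satisfiable formulas.* A fixed assignment is proper with probability
$$(T!/T^T)^M\ge\exp(-N/\beta)\ge2^{-\gamma N}.$$
In Procedure I, apply this to a satisfying assignment $z$. Then (A) holds, and $V_z=V_z^\perp$ because permutation matrices are orthogonal.

In Procedure II, we have $1\le|Z_0|\le|Z_J|\le2^N$. Hence some $j<J$ satisfies $|Z_{j+1}|\le2^{\gamma N}|Z_j|$. This $j$ and the corresponding $L$ of Lemma 4.4 are drawn with probability $1/(2JN)$. The lemma then supplies $z\in Z_j$ with probability at least $2^{-3\gamma N-2}$. This $z$ is proper with probability at least $2^{-\gamma N}$. It is then consistent with probability at least $(T!)^{-2\gamma M}\ge2^{-2\gamma N}$. The product of these probabilities is at least $2^{-7\gamma N}$.

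On this event, (A) applies to $z$. By (8), any other consistent $z'$ differs from $z$ in more than $\rho M=\delta N$ blocks, since changing exactly one factor changes a product of permutations. By the choice of $z$, statement (B) applies to $z'$. This proves (b). $\square$

## 5 Limits of guaranteed performance

We call a task *intractable* if no randomized polynomial-time algorithm performs it with probability at least $2/3$ on every input that meets the stated conditions.

Both proofs below follow one scheme. Suppose that such an algorithm exists. Fix a small $\gamma$ and take $p$ from Theorem 4.1. Next take $\eta$ and $\ell$ from Lemma 3.2, and finally take $q$ large. From $X$ we build an instance $(A,b,k)$ of size polynomial in $|G|$, with an absolute exponent, that has two properties.

- In case (b) of Theorem 4.1, the instance meets the conditions of the task.
- In case (a), no acceptable output exists.

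Repeat the construction $2^{8\gamma N}$ times. Each time, run the algorithm up to its time bound and verify its output. Declare the formula satisfiable if some output is acceptable. This takes time $2^{O(\gamma N)}$, where the implied constant depends only on the exponent of the algorithm. For small $\gamma$, it contradicts Assumption 2.1. It therefore suffices to establish the two properties.

### 5.1 Mutual coherence and strict regularity

**Theorem 5.1.** *Suppose that Assumption 2.1 holds, and fix $\varepsilon>0$ and $C\ge1$. The following task is intractable. Given $(A,b,k)$ such that $P$ contains a $k$-sparse point and*
$$k\mu(A)\le\tfrac12+\varepsilon,\qquad\sigma^*\le1+\varepsilon,$$
*find a $Ck$-sparse $x\in\mathbb{R}^n$ with $Ax=b$.*

*Proof.* Let $\zeta>0$ be small in terms of $\varepsilon$. Use Procedure I and Lemma 3.2 with parameters $(p,2C,1/2)$, and require $q>1+1/\zeta$.

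The matrix $W=EF\Pi E^T$ is symmetric and satisfies $W^3=W$. Hence $I-W^2$ and $(W^2-W)/2$ are orthogonal projections. Choose a rational $\alpha>0$ with $|\alpha^2\nu-1/2|\le\zeta$, and set
$$B=\begin{bmatrix}I-W^2\\(W^2-W)/2\\(W^2-W)/2\end{bmatrix},\qquad A=\begin{bmatrix}B\\\alpha e^T\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix},\qquad k=\lfloor(1+\zeta)\nu\rfloor.$$
Then $B^TB=I-W$ and $A^TA-I=\alpha^2ee^T-W$.

By (4), all entries of $W$ lie in $[-\zeta/\nu,1/\nu]$. So all entries of $A^TA-I$ have modulus at most $\xi=(\frac12+2\zeta)/\nu$, and $k\xi\le\frac12+3\zeta$. Consequently, for every index set $J$ with $|J|\le k$,
$$k\mu(A)\le\frac{k\xi}{1-\xi}\le\frac12+\varepsilon,\qquad\big\|A_{\overline J}^TA_J(A_J^TA_J)^{-1}\big\|_\infty\le\frac{k\xi}{1-k\xi}\le1+\varepsilon.$$

In case (b), the vector $x=E1_V\ge0$ satisfies $Wx=E1_{V^\perp}=x$, so $Bx=0$. It has at most $\nu+\ell^2|V\setminus X|\le k$ nonzero components. A positive multiple of it lies in $P$.

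In case (a), suppose that $x$ is $Ck$-sparse and $Ax=b$. Then $x\ne0$ and $Wx=x$. Lemma 3.2(a) with $y=E^Tx$ gives $\|x\|^2=x^TWx\le\|x\|^2/2$, a contradiction. $\square$

### 5.2 Restricted isometry

**Theorem 5.2.** *Suppose that Assumption 2.1 holds, and fix $t\ge4/3$ and $\varepsilon>0$. The following task is intractable. Given $(A,b,k)$ such that $P$ has a unique sparsest point, this point is $k$-sparse, and*
$$\kappa_{\lceil tk\rceil}(A)\le\kappa(t)+1+\varepsilon,$$
*find a $\lceil tk\rceil$-sparse $x\in\mathbb{R}^n$ with $\|Ax-b\|^2\le\|b\|^2/3$.*

The proof needs one computation.

**Lemma 5.3.** *Let $S_1,S_2\subseteq\{1,\dots,n\}$ be disjoint sets of size $\nu$, and let $r\le n$ be an integer with $t'=r/(2\nu)\ge4/3$. For an $r$-sparse $h\in\mathbb{R}^n$, put $c_i=h^T1_{S_i}/\sqrt\nu$ and*
$$\mathcal Q(h)=\|h\|^2-2c_1c_2+(e^Th)^2/r.$$
*Then $\big(1-\sqrt{1-1/t'}\big)\|h\|^2\le\mathcal Q(h)\le2\|h\|^2$.*

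*Proof.* If $c_1c_2\ge0$, the upper bound follows from $(e^Th)^2\le r\|h\|^2$. Otherwise, assume that $|c_1|\ge|c_2|$. Obtain $h'$ from $h$ by deleting the part on $S_2$ and multiplying the part on $S_1$ by $a=(c_1+c_2)/c_1\in[0,1]$. Then $e^Th'=e^Th$, and so
$$(e^Th)^2/r\le\|h'\|^2\le\|h\|^2-(1-a^2)c_1^2-c_2^2=\|h\|^2+2c_1c_2.$$
This proves the upper bound.

For the lower bound, let $R$ be a set of size $r$ that contains the support of $h$. Put
$$g=1_R/\sqrt r,\qquad v=1_{R\cap(S_1\cup S_2)}/\sqrt{2\nu},\qquad f=\|v\|^2\le1.$$
Since $2c_1c_2\le(v^Th)^2$, we have $\mathcal Q(h)\ge\|h\|^2+h^T(gg^T-vv^T)h$. Also $g^Tv=f/\sqrt{t'}$. Hence the nonzero eigenvalues of $gg^T-vv^T$ are roots of
$$\lambda^2-(1-f)\lambda-(f-f^2/t').$$
The product of the two roots is nonpositive. Put $\theta=\sqrt{1-1/t'}\ge1/2$. At $\lambda=-\theta$ the polynomial takes the value
$$(1-f)(1+\theta)\big(\theta-f(1-\theta)\big)\ge0.$$
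So both roots are at least $-\theta$. $\square$

*Proof of Theorem 5.2.* By continuity of $\kappa(t)$, we may increase $t$ slightly and assume that it is rational. Let $\zeta>0$ be small in terms of $t$ and $\varepsilon$. Use Procedure II and Lemma 3.2 with parameters $(p,8t,\zeta)$. Put
$$k=\lfloor2(1+\zeta)\nu\rfloor,\qquad r=\lceil tk\rceil,\qquad W=F\Pi E^T,$$
and choose a rational $\alpha>0$ with $1-\zeta\le\alpha^2r\le1$. For $h=(x,y)\in\mathbb{R}^{\widehat G}\times\mathbb{R}^G$, define
$$Ah=\begin{bmatrix}Wx-y\\x-W^TWx\\\alpha e^Th\end{bmatrix},\qquad b=\begin{bmatrix}0\\0\\1\end{bmatrix}.$$
Since $W^TW=E\Pi E^T$ is an orthogonal projection,
$$\|Ah\|^2=\|h\|^2-2y^TWx+\alpha^2(e^Th)^2.\tag{10}$$

In case (a), let $h$ be $r$-sparse and put $\xi=\alpha e^Th$. Then $\xi^2\le\|h\|^2$, and Lemma 3.2(a) gives
$$\|Ah-b\|^2\ge(1-\zeta)\xi^2+(\xi-1)^2\ge\frac{1-\zeta}{2-\zeta}>\frac13.$$
Thus no acceptable output exists.

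In case (b), the vector $(E1_V,1_{V^\perp})$ is nonnegative and $k$-sparse, and the first two blocks of $A$ annihilate it. A positive multiple of it lies in $P$.

Let $S_1=\{(g,1):g\in V\}\subseteq\widehat G$ and $S_2=V^\perp\subseteq G$. Since $|V\setminus X|=o(\nu)$, we have $\|E1_V-1_{S_1}\|=o(\sqrt\nu)$. By (10) and Lemma 3.2(b), every $r$-sparse $h$ satisfies
$$\big|\|Ah\|^2-\mathcal Q(h)\big|\le3\zeta\|h\|^2.$$
Here $t'=r/(2\nu)$ lies between $t$ and $(1+2\zeta)t$. Lemma 5.3 now yields
$$\kappa_r(A)\le\frac{2+3\zeta}{1-\sqrt{1-1/t'}-3\zeta}.$$
As $\zeta\to0$, the right-hand side tends to $2/(1-\sqrt{1-1/t})=\kappa(t)+1$.

It remains to check uniqueness. If $r\ge2k$, it follows from $\kappa_r(A)<\infty$. If $r<2k$, then $\alpha^2\ge(1-\zeta)/(2k)$. The same lower estimate, with $2k$ in place of $r$, then gives $Ah\ne0$ for every nonzero $2k$-sparse $h$. $\square$

An optimal weight produces a sparsest point after one linear program. This gives the first assertion below. The second follows from $\kappa(2)+1=4+2\sqrt2$ by scaling $(A,b)$. The third follows from $\kappa(t)+1=2t(1+\sqrt{1-1/t})<4t$ by taking $t=\kappa/4$.

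**Corollary 5.4.** *Under Assumption 2.1, the following tasks are intractable for polyhedral sets that contain a $k$-sparse point.*

(a) *Computing an optimal weight under the conditions of Theorem 5.1 or of Theorem 5.2.*

(b) *Finding the sparsest point when $\delta_{2k}\le\delta$, for any fixed $\delta\in(\delta^*,1)$, where $\delta^*=(7+4\sqrt2)/17=0.7445\ldots$*

(c) *Finding a $\lceil\kappa k/4\rceil$-sparse $x$ with $\|Ax-b\|^2\le\|b\|^2/3$ when $\kappa_{\lceil\kappa k/4\rceil}(A)\le\kappa$, for any fixed $\kappa\ge16/3$.*

**Remark 5.5.** Our matrices have redundant rows, but the convention $m<n$ of [28] is easily restored. Take the direct sum of $A$ with $[\,I\ \ 2^{-j}H\,]$, where $H$ is a Hadamard matrix whose order $4^j$ is the least power of 4 above $n^4$, and extend $b$ by zeros. The new block has unit columns and coherence at most $n^{-2}$, so all the conditions are preserved. Discarding the new coordinates of a vector increases neither its support nor its residual.

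## 6 Conclusions

Assuming the randomized Gap-ETH, we have shown that no polynomial-time algorithm can relax the conditions $k\mu\le1/2$ and $\sigma^*<1$ by a fixed amount. In particular, no efficient rule for choosing weights can do so. Under the same hypothesis, the restricted condition number tolerated by $\ell_1$-minimization at order $tk$, for fixed $t\ge4/3$, is within an additive constant 1 of the best possible.

These are worst-case, superpolynomial lower bounds. They do not assert NP-hardness, and they do not conflict with the observed advantage of reweighting on random instances. We have not located the computational threshold for $\delta_{2k}$ within the interval $[1/\sqrt2,\,(7+4\sqrt2)/17]$.
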